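# The Many-User Capacity Region of a Cache-Aided Gaussian Broadcast Channel with Multi-Layer Messages and Linear Placement, to Within One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian broadcast channel (BC) with receiver caches is considered, in which users with better channels request more layers of a file. The cache contents may be any linear functions of the library, and the delivery code is unrestricted. A single-letter region of rates and cache sizes is introduced. It is shown to be an outer bound when the number of files and the number of users of each type grow, with an explicit correction for every finite system. Uncoded placement achieves this region to within one bit per user, with the same power and the same caches, for any number of layers and any noise variances. The region is achieved exactly if there are at most two distinct noise variances, or if all the rates are equal. In these two cases the many-user capacity region under linear placement is therefore determined at every signal-to-noise ratio (SNR). In general, the region is also achieved to within a factor that tends to one at low SNR.

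## I. Introduction

In coded caching [2], the users store parts of a library before their demands are known, so that one transmission can later serve many of them. Mohammadi Amiri and Gündüz [1] posed this problem over a Gaussian BC with layered files, where user $k$ receives the first $k$ layers of its request. They asked for the set of all achievable rate tuples under a total cache budget. They gave three inner bounds, and an outer bound for uncoded placement, and left the gap between them open.

For an error-free link with equal caches and equal rates, the optimal load is known under uncoded placement [4], [5], and to within a factor of about two in general [6]. Layered requests over such a link are studied in [7], and the two-user case is solved in [7], [8]. In [9], the total-budget problem for this link is solved for uncoded placements in which each user stores only the layers it requests. For noisy BCs with a common rate, joint cache-channel codes are developed in [10], [11], and the bounds of [11] meet for small and for large budgets. With equal caches and a common rate, the high-SNR delivery time is found to within a factor of 2.01 in [12]. Achievable high-SNR delivery times with layered files and equal caches are given in [13]. To our knowledge, no converse has been shown to be tight, or tight to within a constant number of bits, when many users differ in channel, rate and cache size at once.

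We give such a converse for *linear placement*. This class contains uncoded placement and allows coding across files and layers. No structure is imposed on the delivery phase. Our results concern an explicit region $\mathcal O$ of rates and cache sizes per file, defined in Section II.

- Every point of $\mathcal O$ is achievable once each user's rate is reduced by one bit. No reduction is needed with at most two noise levels or with equal rates. Dividing all the rates by $1+\mathrm{SNR}_{\max}/2$ also suffices (Theorem 1).
- Every code with linear placement satisfies the constraints of $\mathcal O$, up to an explicit correction in the cache sizes (Theorem 2).
- The correction vanishes as the number of files and the number of users of each type grow. Hence the many-user capacity region under linear placement is within one bit of $\mathcal O$, and equals $\mathcal O$ in the two cases above (Theorem 3).

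The converse is the main new step. The bounds in [1], [4], [5], [11] reveal the caches of a sequence of users one after another. We instead sort the subspaces of the library by how much the channel output reveals about them per dimension, and compare a single cache with this ordering. The ordering is a filtration of the Harder–Narasimhan type [14], known for set functions as the principal partition [15]. Different receivers are then linked by Bergmans' entropy power argument [16].

For achievability, we use the product placement of [3], with slot lengths matched to the channels as in [11]. The one-bit scheme is suggested by the deterministic model of [18]. In the two-level scheme, dirty paper coding [17] is tuned to the weak users while the strong users decode the interference, an arrangement taken from [1].

*Notations:* $[K]=\{1,\dots,K\}$, and $(a)^+=\max\{a,0\}$, applied to vectors entrywise. Logarithms written $\log$ are to base 2. $\Phi$ is the standard normal distribution function, and $h_2$ is the binary entropy function. Slopes of piecewise linear functions are right derivatives. Rounding of lengths to integers is ignored.

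## II. System Model and Preliminaries

The transmitter has $N$ independent files $\mathbf W=(W_1,\dots,W_N)$, each a uniformly distributed string over a finite field. User $k\in[K]$ stores a function $U_k$ of $\mathbf W$, of at most $nM_k$ bits. The placement is *linear* if every $U_k$ is a linear function of $\mathbf W$. It is *uncoded* if every $U_k$ is a subset of the symbols.

A demand vector $\mathbf d\in[N]^K$ is then revealed to all terminals. The transmitter sends an arbitrary function $X^n$ of $(\mathbf W,\mathbf d)$ with $\|X^n\|^2\le nP$. User $k$ observes
$$Y_k^n=X^n+Z_k^n,$$
where the noise is i.i.d. $\mathcal N(0,\sigma_k^2)$ and $\sigma_1^2\ge\dots\ge\sigma_K^2>0$.

Let $W_j^{[k]}$ denote the first $nR_k$ bits of file $j$, where $0=R_0\le R_1\le\dots\le R_K$. User $k$ must recover $W_{d_k}^{[k]}$ from $(Y_k^n,U_k,\mathbf d)$. Layer $l$ is identified with the interval $[R_{l-1},R_l)$, and has rate $R^{(l)}=R_l-R_{l-1}$.

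Rates and cache sizes are *achievable* if they are the limits of those of a sequence of codes, with $n\to\infty$, whose error probability vanishes for every $\mathbf d$. The achievable set is closed. We write $\mathcal C_{\rm lin}(P,M)$ for the set of tuples $\mathbf R=(R_1,\dots,R_K)$ achievable with linear placement and $\sum_kM_k\le M$. This is the capacity region of [1], restricted to linear placement.

Define
$$\gamma_k(a,b)=\frac12\log\frac{\sigma_k^2+a}{\sigma_k^2+b},\qquad C_k=\gamma_k(P,0),\qquad \psi(\Delta,r)=\frac{\Delta^2}{\Delta+r},$$
with $\psi(0,0)=0$. On the non-negative quadrant, $\psi$ is continuous, convex and homogeneous of degree one, and hence subadditive.

A *power profile* is a sequence $\mathbf Q$ with $P=Q_0\ge Q_1\ge\dots\ge Q_K\ge0$. Let
$$\mu_k(\mathbf R,\mathbf Q)=\min\Big\{\sum_{l=1}^k\psi(R^{(l)},r_l):\ r_l\ge0,\ \ \sum_{l=j+1}^kr_l\le\gamma_k(Q_j,Q_k)\ \text{ for }0\le j<k\Big\},\tag{1}$$
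and
$$\mathcal O=\big\{(\mathbf R,\mathbf m):\ \text{for some power profile }\mathbf Q,\ \ m_k\ge\mu_k(\mathbf R,\mathbf Q)\ \text{ for all }k\in[K]\big\}.\tag{2}$$
Here $m_k$ plays the role of $M_k/N$.

**Remark 1.** The variables $r_l$ and $Q_j$ range over compact sets. Hence $\mu_k$ is lower semicontinuous and $\mathcal O$ is closed. Also, deleting some users, together with their entries in $\mathbf R$ and $\mathbf Q$, does not increase $\mu_k$ for a remaining user. To see this, add the $r_l$ over the layers that merge, and use the subadditivity of $\psi$.

The minimum in (1) is handled through concave envelopes. Suppose that $R_1>0$, and let $0=t_0\le t_1\le\dots\le t_K$. Let $g_k$ be the least concave function on $[0,R_k]$ with $g_k(R_j)\ge t_j$ for $0\le j\le k$. Then $g_k(0)=0$ and $g_k(R_k)=t_k$. Let $s_k(u)$ be the slope of $g_k$, and set $s_k(u)=0$ for $u\ge R_k$.

**Lemma 1.** *Each $s_k$ is non-increasing, and $0\le s_1\le\dots\le s_K$ pointwise. If $c>0$ and $\gamma_k(Q_j,Q_k)\le c\,(t_k-t_j)$ for $0\le j<k$, then*
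$$\mu_k(\mathbf R,\mathbf Q)\ge\int_0^{R_k}\frac{du}{1+c\,s_k(u)}\ge\int_0^{R_k}\frac{du}{1+c\,s_K(u)}.\tag{3}$$

*Proof.* See Appendix A. ∎

## III. Achievable Schemes

Our schemes share one caching construction and differ in how they divide the channel.

A family of *carriers* consists of independent random variables $B_1,\dots,B_D$ and an input block $X^{n_0}$, generated from them and from independent randomness, with $\mathbb E\|X^{n_0}\|^2\le n_0P$. The value of carrier $i$ to user $k$ is
$$\iota_{i,k}=\frac1{n_0}I(B_i;Y_k^{n_0}).$$
Cut the files into finitely many *segments* $E$, which are intervals of positive length $|E|$, so that every request is a union of segments. An *assignment* gives a fraction $\alpha_{i,E}\ge0$ of carrier $i$ to segment $E$, where $\sum_E\alpha_{i,E}\le1$.

**Proposition 1.** *For any carriers and any assignment, let $r_{E,k}=\sum_i\alpha_{i,E}\,\iota_{i,k}$. Then, for every $N$, the tuple $\mathbf R$ is achievable with uncoded placement and*
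$$M_k=N\sum_{E\subset[0,R_k)}\psi(|E|,r_{E,k}),\qquad k\in[K].$$

Define
$$\kappa=\int_0^P\omega(z)\,dz,\qquad \omega(z)=\max_{k\in[K]}\frac1{(\sigma_k^2+z)\ln(1+P/\sigma_k^2)}.\tag{4}$$
Each function in the maximum integrates to one. Together with $\ln(1+S)\ge 2S/(2+S)$, this gives
$$1\le\kappa\le1+\frac{P}{2\sigma_K^2}.$$

**Theorem 1.** *Let $(\mathbf R,\mathbf m)\in\mathcal O$. For every $N$, the following rate tuples are achievable with power $P$, uncoded placement and cache sizes $M_k=Nm_k$:*

*(a) $\mathbf R/\kappa$;*

*(b) $(\mathbf R-\mathbf 1)^+$;*

*(c) $\mathbf R$ itself, if $R_1=\dots=R_K$, or if the noise variances take at most two distinct values.*

**Remark 2.** In part (b), one bit is subtracted from the total rate of a user. The loss does not accumulate over the layers.

## IV. Proof of Proposition 1

**Placement phase:** Fix a segment $E$. Let $p_k=|E|/(|E|+r_{E,k})$ if user $k$ requests $E$, and let $p_k=0$ otherwise. For $\mathcal T\subset[K]$, let
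$$\pi_E(\mathcal T)=\prod_{k\in\mathcal T}p_k\prod_{k\notin\mathcal T}(1-p_k).$$
Segment $E$ of file $j$ is split into subfiles $W_{j,E,\mathcal T}$ of rates $|E|\pi_E(\mathcal T)$. The users in $\mathcal T$ store $W_{j,E,\mathcal T}$. This costs a user that requests $E$ a cache size of $N|E|p_k=N\psi(|E|,r_{E,k})$.

**Delivery phase:** A user $k$ that requests $E$ lacks $W_{d_k,E,\mathcal T\setminus\{k\}}$ for each $\mathcal T\ni k$. The rate of this subfile is
$$|E|\,\pi_E(\mathcal T)\frac{1-p_k}{p_k}=\pi_E(\mathcal T)\,r_{E,k}.$$
Split it into $D$ pieces, the $i$-th of rate $\pi_E(\mathcal T)\alpha_{i,E}\,\iota_{i,k}$.

Divide the channel uses into blocks of length $n_0$. Separately for each carrier $i$, partition the blocks into slots indexed by $(E,\mathcal T)$, where slot $(E,\mathcal T)$ holds a fraction $\alpha_{i,E}\pi_E(\mathcal T)$ of the blocks. In this slot, carrier $i$ follows a codeword indexed by the tuple of the $i$-th pieces needed by the users in $\mathcal T$. All codebooks are drawn independently, with entries i.i.d. as $B_i$. Unassigned positions are filled with independent copies of $B_i$.

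Averaged over the other carriers, each slot of carrier $i$ is a memoryless channel from $B_i$ to $Y_k^{n_0}$. A user $k\in\mathcal T$ has stored every piece in the tuple except its own. It therefore searches a subcodebook of rate $\iota_{i,k}$ per channel use of the slot. Once all the rates are reduced by an arbitrarily small fraction, its error probability vanishes.

The input blocks are i.i.d. over the code ensemble. After we append an arbitrarily small fraction of silent channel uses, the power constraint holds with probability tending to one. Any input that violates it is replaced by zero. There are finitely many demand vectors, so one realization of the code is good for all of them. ∎

## V. Proof of Theorem 1

Fix a profile $\mathbf Q$ with $m_k\ge\mu_k(\mathbf R,\mathbf Q)$ for all $k$. By Remark 1, we may delete the users with zero rate and assume $R_1>0$. We may also set $Q_K=0$, since this only relaxes (1).

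### A. Time-Division Coding

Let $t_j=\int_{Q_j}^P\omega(z)\,dz$, so that $t_K=\kappa$. For $j<k$,
$$\gamma_k(Q_j,Q_k)=C_k\int_{Q_k}^{Q_j}\frac{dz}{(\sigma_k^2+z)\ln(1+P/\sigma_k^2)}\le C_k(t_k-t_j).$$
Let $\tau_l=g_K(R_l)-g_K(R_{l-1})$. Then $\sum_l\tau_l=\kappa$, and Lemma 1 gives
$$m_k\ge\sum_{l\le k}\psi(R^{(l)},C_k\tau_l).$$

Use the single carrier $B_1=X\sim\mathcal N(0,P)$, whose value to user $k$ is $C_k$. Give layer $l$ the rate $R^{(l)}/\kappa$ and the fraction $\tau_l/\kappa$ of the carrier. Since $\psi$ is homogeneous, Proposition 1 requires a cache of at most $Nm_k/\kappa$. This proves (a).

If all the rates are equal, then $m_k\ge\psi(R_1,C_k)$ by (1). Assigning the same carrier entirely to layer 1 achieves $\mathbf R$. This proves the first case of (c).

### B. Multilevel Coding

Let $t_j=\gamma_j(P,Q_j)\le C_j$ for $j\in[K]$, and $t_0=0$. For $j<k$ we have $t_j\le\gamma_k(P,Q_j)$, and so
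$$t_k-t_j\ge\gamma_k(Q_j,Q_k)\ge0.$$
By Lemma 1,
$$m_k\ge\int_0^{R_k}p_k(u)\,du,\qquad\text{where } p_k(u)=\frac1{1+s_k(u)}\text{ is non-decreasing in }u.\tag{5}$$

**Carriers:** Let $X$ be uniform on $[-\sqrt{3P},\sqrt{3P}]$. For $i\ge1$, divide this interval into $2^{i-1}$ equal cells, and call their midpoints the thresholds of level $i$. Let $B_i$ be the parity of the number of level-$i$ thresholds below $X$, for $i\le D=\lceil t_K\rceil$. These are the digits of the Gray code. The tuple $(B_1,\dots,B_D)$ labels $2^D$ equal cells bijectively. Hence the $B_i$ are independent uniform bits, and $\iota_{i,k}=1-H(B_i|Y_k)$.

We claim that
$$\int_0^{t_k}H(B_{\lceil y\rceil}\,|\,Y_k)\,dy\le1.\tag{6}$$
Let $S=P/\sigma_k^2$, and consider one threshold $x_0$. Bound $H(1\{X>x_0\}|Y_k)$ by the cross-entropy of the predictor $\Phi((Y_k-x_0)/\sigma_k)$. The integrand is non-negative, so the integral over the input can be extended to the whole real line. Integrating over the input first gives
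$$H(1\{X>x_0\}\,|\,Y_k)\le\frac{\sigma_k}{\sqrt{12P}}\int_{\mathbb R}h_2(\Phi(y))\,dy.$$

We use Topsøe's inequality [19], which states that $h_2(p)\le(4p(1-p))^{1/\ln4}$ for $p\in[0,1]$. Comparing the planar Gaussian measure of a square with that of its inscribed disc gives $(2\Phi(y)-1)^2\ge1-e^{-y^2/2}$. Equivalently, $4\Phi(y)(1-\Phi(y))\le e^{-y^2/2}$. The last integral is therefore at most $\sqrt{2\pi\ln4}$.

Since $B_i$ is a function of $2^{i-1}$ threshold indicators,
$$H(B_i|Y_k)\le0.853\cdot2^{i-1}/\sqrt S.$$
If $t_k\le1$, then (6) is trivial. Otherwise $S>3$. We have $(1+f)2^{-f}\le1.062$ for $f\in[0,1]$, and $2^{t_k}\le\sqrt{1+S}$. Hence
$$\int_0^{t_k}2^{\lfloor y\rfloor}dy\le1.062\cdot2^{t_k}-1\le1.062\sqrt{1+S}-1\le1.062\sqrt S.$$
As $0.853\cdot1.062<1$, (6) follows.

**Assignment:** Cut the files at all the points $R_j$ and $(R_j-1)^+$. With $s_0=0$, Lemma 1 gives $s_j-s_{j-1}\ge0$, and the integral of this difference is $t_j-t_{j-1}$. We can thus distribute the interval $(t_{j-1},t_j]$ among the segments so that $E$ receives a set of measure $\int_E(s_j-s_{j-1})$. Do this for every $j$, and let $\alpha_{i,E}$ be the measure of the part of $(i-1,i]$ received by $E$.

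Within $(0,t_k]$, segment $E$ has received measure $\rho_E=\int_Es_k$. By (6),
$$r_{E,k}\ge\rho_E-\lambda_E,\qquad\text{where }0\le\lambda_E\le\rho_E\ \text{ and }\ \sum_E\lambda_E\le1.$$
On $E$, the function $p_k$ has the constant value $p_{k,E}=|E|/(|E|+\rho_E)$. Moreover,
$$\psi(|E|,\rho_E-\lambda_E)-\psi(|E|,\rho_E)=\frac{|E|^2\lambda_E}{(|E|+\rho_E)(|E|+\rho_E-\lambda_E)}\le p_{k,E}\,\lambda_E.$$

Now let user $k$ request only $[0,R_k-1)$, where we may assume $R_k>1$. The cache size per file required by Proposition 1 is at most
$$\int_0^{R_k-1}p_k(u)\,du+p_k(R_k-1)\le\int_0^{R_k}p_k(u)\,du\le m_k,$$
where we used (5) and the monotonicity of $p_k$. Thus the memory released by giving up the last bit of rate pays for the losses in all the earlier layers. This proves (b).

### C. Dirty Paper Coding

Suppose that every noise variance is $\sigma_{\rm w}^2$ or $\sigma_{\rm s}^2$, with $\sigma_{\rm w}^2\ge\sigma_{\rm s}^2$. For $a\in\{{\rm w},{\rm s}\}$, let
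$$t_j^a=\frac12\log\frac{\sigma_a^2+P}{\sigma_a^2+Q_j},\qquad 0\le j\le K.$$
Let $g^a$ be the envelope $g_K$ of the sequence $t^a$. By Lemma 1, a user $k$ with noise level $a$ has
$$m_k\ge\sum_{l\le k}\psi\big(R^{(l)},\,g^a(R_l)-g^a(R_{l-1})\big).\tag{7}$$

**Carriers:** Let $\iota_i^a=t_i^a-t_{i-1}^a$, and note that $\iota_i^{\rm w}\le\iota_i^{\rm s}$. We construct carriers whose values are at least $\iota_i^a-3\eta$ at both noise levels, for any small $\eta>0$. Indices with $Q_{i-1}=Q_i$ are omitted.

Take independent $X_i\sim\mathcal N(0,Q_{i-1}-Q_i)$ and $X=\sum_iX_i$, and let $Y_{\rm w},Y_{\rm s}$ be the two outputs. Set
$$A_i=X_i+\frac{Q_{i-1}-Q_i}{Q_{i-1}+\sigma_{\rm w}^2}\,(X_1+\dots+X_{i-1}),\qquad A^{i-1}=(A_1,\dots,A_{i-1}).$$
The variable $A_i$ is Costa's auxiliary for the interference $X_1+\dots+X_{i-1}$ and the noise variance $Q_i+\sigma_{\rm w}^2$. His identity [17] gives the first line below. The second holds because $A^{i-1}$ and $(X_1,\dots,X_{i-1})$ determine each other.
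$$\begin{aligned}I(A_i;Y_{\rm w})-I(A_i;A^{i-1})&=\iota_i^{\rm w},\\ I(A_i;Y_{\rm s},A^{i-1})-I(A_i;A^{i-1})&=I(X_i;Y_{\rm s}|X_1,\dots,X_{i-1})=\iota_i^{\rm s}.\end{aligned}\tag{8}$$

Let $B_i=(B_i',B_i'')$ be a uniform message whose parts have rates $\iota_i^{\rm w}-2\eta$ and $\iota_i^{\rm s}-\iota_i^{\rm w}$. For each value of $B_i$, draw a bin of $2^{n_0(I(A_i;A^{i-1})+\eta)}$ sequences, i.i.d. as $A_i$. For $i=1,2,\dots$, the encoder selects from bin $B_i$ the first sequence that is jointly typical with its earlier selections. It then sends the corresponding $X^{n_0}$, or zero if a selection fails.

We apply the covering and packing lemmas [20, Ch. 3], with the usual quantization of Gaussian variables. By the covering lemma, encoding succeeds with probability tending to one. Sequences in the bins that were not used are independent of the outputs and of the selected sequences. The packing lemma and (8) thus give the following.

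- A strong user decodes $B_1,B_2,\dots$ in order, since it can reproduce the earlier selections from the earlier messages.
- A weak user can decode $B_i'$ if it is told $B_i''$.

By Fano's inequality, $H(B_i|Y_{\rm s}^{n_0})=o(n_0)$ and $H(B_i|Y_{\rm w}^{n_0})\le H(B_i'')+o(n_0)$. An arbitrarily small fraction of silent channel uses absorbs any excess power. For large $n_0$, the messages $B_i$ are the required carriers.

**Assignment:** Take the non-empty layers as the segments. For an assignment $\alpha$, let $G^a$ be the function with $G^a(0)=0$ that is linear on each layer $E$ and increases there by $\sum_i\alpha_{i,E}\iota_i^a$. We show that a single assignment gives both $G^{\rm w}=g^{\rm w}$ and $G^{\rm s}=g^{\rm s}$.

Consider the assignments that satisfy
$$t_j^a\le G^a(R_j)\le g^a(R_j)\qquad\text{for all }j\text{ and both }a.\tag{9}$$
They form a compact set. The set is non-empty, since we can give carrier $i$ to the last non-empty layer $l\le i$. Choose in it an assignment that maximizes $\sum_{a,j}G^a(R_j)$.

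Suppose that some $G^a$ is not concave. Then its slope increases from a layer $E$ to the next layer $E'$. Let $v\in\mathbb R^2$ be the increment of $(G^{\rm w},G^{\rm s})$ over $E$, and let $z$ be the increment over $E\cup E'$. With $\beta=|E|/(|E|+|E'|)$, we have $v_a<\beta z_a$.

By redistributing only the shares of $E$ and $E'$, we can give $E$ the increment $\beta'z$ for any $\beta'\in[0,1]$. We can also give it any convex combination of $\beta'z$ and $v$. The entrywise maximum of $v$ and $\beta z$ is one of these points, as we now check. Let $b$ be the other noise level.

- If $v_b\le\beta z_b$, the maximum is $\beta z$.
- Otherwise, let $\beta'=v_b/z_b\in(\beta,1]$. On the line segment from $v$ to $\beta'z$, entry $b$ is constant, and entry $a$ passes through $\beta z_a$.

This change affects each function only at the breakpoint between $E$ and $E'$. There it replaces the value by the larger of that value and the value of the chord over $E\cup E'$. Since $g^{\rm w}$ and $g^{\rm s}$ are concave, (9) still holds. The maximized sum strictly increases, which is a contradiction.

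Both functions $G^a$ are therefore concave. By (9) and the minimality of $g^a$, we get $G^a=g^a$. Proposition 1 and (7), with $\eta\to0$, complete the proof of (c). ∎

## VI. Outer Bound

The following bound holds for all $K$ and $N$, and the users may all be different.

**Theorem 2.** *If $\mathbf R$ is achievable with linear placement and cache sizes $M_1,\dots,M_K$, then there is a power profile $\mathbf Q$ such that, for every $\theta\in(0,1)$,*
$$\sum_{k=1}^K\Big(\mu_k(\mathbf R,\mathbf Q)-\frac{M_k+R_k}{\theta N}\Big)^+\le\frac{C_K}{1-\theta}.\tag{10}$$

The left side has one term per user, while the right side does not grow with the number of users.

*Proof.* Fix a code of length $n$, and let $\mathbf d$ be uniform on $[N]^K$ and independent of $\mathbf W$. By Fano's inequality,
$$H(W_{d_k}^{[k]}\,|\,Y_k^n,U_k,\mathbf d)\le n\varepsilon_n,\qquad\varepsilon_n\to0.\tag{11}$$

Let $\Omega$ be the space of linear forms on the library. For a subspace $V\subset\Omega$, let $V(\mathbf W)$ be the values of the forms in $V$. We measure dimension in bits, so that $H(V(\mathbf W))=\dim V$.

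Let $\mathcal V_k$ be the finite set of maps that assign a subspace to each value of $(d_1,\dots,d_k)$. The set $\mathcal V_0$ consists of the constant maps, and $\mathcal V_0\subset\dots\subset\mathcal V_K$. For such a map $V$, define
$$x(V)=\frac{\mathbb E\dim V}{nN},\qquad F_k(V)=\frac1nI(V(\mathbf W);Y_k^n\,|\,\mathbf d).$$
For $u\ge0$, let
$$\Gamma_k(u)=\min\big\{\mathbb E[F_k(\Omega)-F_k(V)]:\ \mathbb E\,x(V)\le u\big\}.\tag{12}$$
The minimum is over random elements $V$ of $\mathcal V_{k-1}$, chosen independently of everything else.

Thus $\Gamma_k(u)$ is the least information left in the output of user $k$ after linear forms of rate $u$ per file are revealed. It is non-negative, non-increasing, convex and piecewise linear. Let $\ell_k=-\Gamma_k'$.

**Lemma 2.** *For every $\theta\in(0,1)$,*
$$\sum_{k=1}^K\Big(\int_0^{R_k}\frac{du}{1+\ell_k(u)}-\frac{M_k+R_k}{\theta N}-\frac{\varepsilon_n}\theta\Big)^+\le\frac{C_K}{1-\theta}.$$

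*Proof.* See Appendix B. ∎

Set $Q_0=P$, and define $Q_j\ge0$ for $j\in[K]$ by $\Gamma_j(R_j)=\gamma_j(Q_j,0)$. We claim that
$$\Gamma_k(R_j)\le\gamma_k(Q_j,0),\qquad0\le j<k.\tag{13}$$

For $j=0$, this is the bound $F_k(\Omega)\le C_k$. For $j\ge1$, take a random $V$ that attains $\Gamma_j(R_j)$, and let $A=(V,\mathbf d,V(\mathbf W))$. For every user $i$,
$$\mathbb E[F_i(\Omega)-F_i(V)]=\frac1nh(Y_i^n|A)-\frac12\log(2\pi e\sigma_i^2).$$
Given $A$, the output $Y_j^n$ is distributed as $Y_k^n$ plus independent Gaussian noise of variance $\sigma_j^2-\sigma_k^2$. The conditional entropy power inequality [16], [20] gives
$$2^{2h(Y_k^n|A)/n}\le2^{2h(Y_j^n|A)/n}-2\pi e(\sigma_j^2-\sigma_k^2)=2\pi e(\sigma_k^2+Q_j).$$
The same $V$ is feasible in (12) for $\Gamma_k(R_j)$, which proves (13).

Since $\Gamma_k(R_k)\le\Gamma_k(R_j)$, (13) implies $Q_k\le Q_j$. Hence $\mathbf Q$ is a power profile. Also by (13), the numbers $r_l=\Gamma_k(R_{l-1})-\Gamma_k(R_l)\ge0$ satisfy
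$$\sum_{l=j+1}^kr_l=\Gamma_k(R_j)-\Gamma_k(R_k)\le\gamma_k(Q_j,Q_k),$$
so they are feasible in (1). Jensen's inequality on each layer yields
$$\int_0^{R_k}\frac{du}{1+\ell_k(u)}\ge\sum_{l\le k}\psi(R^{(l)},r_l)\ge\mu_k(\mathbf R,\mathbf Q).$$

Substitute this in Lemma 2. The profile $\mathbf Q$ does not depend on $\theta$. Let $n\to\infty$ along a subsequence on which $\mathbf Q$ converges. The lower semicontinuity of $\mu_k$ gives (10). ∎

## VII. Capacity Region

We first state the consequence for a finite system with a total cache budget, which is the setting of [1]. Let
$$\mu(\mathbf R)=\min_{\mathbf Q}\sum_{k=1}^K\mu_k(\mathbf R,\mathbf Q).$$

**Corollary 1.** *For all $K$, $N$, $P$ and noise variances, every $\mathbf R\in\mathcal C_{\rm lin}(P,M)$ satisfies*
$$\sqrt{N\mu(\mathbf R)}\le\sqrt{M+\textstyle\sum_kR_k}+\sqrt{NC_K}.\tag{14}$$
*Conversely, if $N\mu(\mathbf R)\le M$, then $(\mathbf R-\mathbf 1)^+$ and $\mathbf R/\kappa$ belong to $\mathcal C_{\rm lin}(P,M)$. So does $\mathbf R$, in the two cases of Theorem 1(c).*

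*Proof.* By (10),
$$N\mu(\mathbf R)\le\frac{M+\sum_kR_k}\theta+\frac{NC_K}{1-\theta}.$$
Taking the infimum over $\theta$ gives (14). The rest is Theorem 1. ∎

The budgets in the two halves of the corollary agree to first order whenever $M\gg\sum_kR_k+NC_K$.

We now treat individual cache sizes. Regard $k\in[K]$ as a *type*. Consider a system with $N$ files and $L$ users of each type, where a user of type $k$ has noise variance $\sigma_k^2$, rate $R_k$ and cache size $Nm_k$.

The *many-user capacity region under linear placement*, denoted $\mathcal C^\infty_{\rm lin}$, is the set of limits of pairs $(\mathbf R,\mathbf m)$ achievable with linear placement in such systems as $L\to\infty$ and $N\to\infty$. No relation between $L$ and $N$ is required.

**Theorem 3.** *For every $K$, $P$ and noise variances, $\mathcal C^\infty_{\rm lin}\subset\mathcal O$. For every $(\mathbf R,\mathbf m)\in\mathcal O$,*
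$$\big((\mathbf R-\mathbf 1)^+,\mathbf m\big)\in\mathcal C^\infty_{\rm lin}\qquad\text{and}\qquad(\mathbf R/\kappa,\mathbf m)\in\mathcal C^\infty_{\rm lin}.$$
*If the noise variances take at most two distinct values, then $\mathcal C^\infty_{\rm lin}=\mathcal O$. For arbitrary noise variances, the two regions have the same points with $R_1=\dots=R_K$.*

*Proof.* Apply Theorem 2 to the $KL$ users, ordered by type, with $\theta=1-L^{-1/2}$. In each type, some user contributes at most $C_K/\sqrt L$ to the sum in (10). Keep one such user of each type and delete the others. By Remark 1, the remaining profile $\mathbf Q$ satisfies
$$\mu_k(\mathbf R,\mathbf Q)\le\frac{m_k+R_k/N}{1-L^{-1/2}}+\frac{C_K}{\sqrt L},\qquad k\in[K].$$
Since $\mathcal O$ is closed, $\mathcal C^\infty_{\rm lin}\subset\mathcal O$.

Conversely, let $(\mathbf R,\mathbf m)\in\mathcal O$. Repeat each of $Q_1,\dots,Q_K$ exactly $L$ times, and put $r_l=0$ on the new empty layers. This shows that the replicated pair lies in the region (2) of the $KL$-user system. That system has the same $\kappa$, so Theorem 1 gives the remaining claims. ∎

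## VIII. Numerical Example

With two types, Theorem 3 is always exact. For $0<R_1\le R_2$, solving (1) shows that $(\mathbf R,\mathbf m)\in\mathcal C^\infty_{\rm lin}$ if and only if, for some $Q\in[0,P]$,
$$m_1\ge\psi\big(R_1,\gamma_1(P,Q)\big),\qquad m_2\ge\psi(R_1,C_2-r)+\psi(R_2-R_1,r),$$
where
$$r=\min\Big\{\gamma_2(Q,0),\ \frac{R_2-R_1}{R_2}\,C_2\Big\}.$$

Take $P=255$, $\sigma_1^2=81$, $\sigma_2^2=1$, $\mathbf R=(1,2)$ and $m_1=1/2$. The first constraint is $Q\le3$. Since $C_2=4$, the least cache size of a strong user is $m_2=\frac14+\frac12=0.75$.

For comparison, time division at constant power, as in Section V-A, must give layer 1 the fraction $1/C_1\approx0.974$ of the time. It then needs $m_2\approx1.11$.

The outer bound of [1, Theorem 2] allows $m_2=0.4$ for every $L$. Indeed, for a subset of strong users only, it asks for a total rate of at most $\sum_{i\ge1}(2-0.4i)^+=4$. For any other subset, it asks for at most $0.5$ to the weak users and $2.1$ to the strong users, which the BC supports.

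## IX. Conclusions

We have characterized the many-user capacity region of the cache-aided Gaussian BC with multi-layer messages and linear placement to within one bit per user, for any number of layers and any channel qualities. The characterization is exact for two channel qualities and for equal rates, and it becomes tight at low SNR. In the exact cases, the many-user region is attained without coded placement and without storing layers that a user does not request.

Three questions remain. First, the converse uses linearity through intersections of subspaces, and does not cover nonlinear placement. Second, the correction in (14) can be significant when there are few users or small caches. Third, with unequal rates and three or more noise levels, we have not shown that all of $\mathcal O$ is achievable, because the dirty paper code of Section V-C is tuned to one noise level.

## Appendix A: Proof of Lemma 1

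The slope $s_k$ is non-increasing by concavity. For $0\le u<R_k$,
$$s_k(u)=\min_{i:\,R_i\le u}\ \max_{j\le k:\,R_j>u}\ \frac{t_j-t_i}{R_j-R_i}.$$
To see this, consider the linear piece of $g_k$ that contains $u$. All the points $(R_j,t_j)$ with $j\le k$ lie on or below its line. Choosing $i$ at its left end gives one inequality, and choosing $j$ at its right end gives the other. The formula shows that $s_k(u)$ is non-negative and non-decreasing in $k$. This also gives the second inequality in (3).

Let $(r_l)$ be feasible in (1). For a non-empty layer $l\le k$, let $\rho_l=c\,(g_k(R_l)-g_k(R_{l-1}))$, and let $w_l$ be the value of $(1+cs_k)^{-2}$ on that layer. By convexity,
$$\psi(R^{(l)},r_l)\ge\psi(R^{(l)},\rho_l)-w_l(r_l-\rho_l).$$

On $[0,R_k)$, the function $(1+cs_k)^{-2}$ is non-decreasing and jumps only at vertices of $g_k$. It is therefore a non-negative combination of the indicators of intervals $[R_j,R_k)$ with $g_k(R_j)=t_j$. For each such $j$, summing over the non-empty layers $l$ with $j<l\le k$ gives
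$$\sum_l(r_l-\rho_l)\le\gamma_k(Q_j,Q_k)-c\,(t_k-t_j)\le0.$$
Hence $\sum_lw_l(r_l-\rho_l)\le0$. Since $\sum_l\psi(R^{(l)},\rho_l)=\int_0^{R_k}du/(1+cs_k(u))$, the first inequality in (3) follows. ∎

## Appendix B: Proof of Lemma 2

**Supermodularity:** Sums and intersections of the maps in $\mathcal V_k$ are taken separately for each demand vector, and they remain in $\mathcal V_k$. We have
$$\begin{aligned}x(V+V')+x(V\cap V')&=x(V)+x(V'),\\F_k(V+V')+F_k(V\cap V')&\ge F_k(V)+F_k(V').\end{aligned}\tag{15}$$
The first line is the dimension formula. For the second, fix $\mathbf d$ and write
$$I(V(\mathbf W);Y_k^n)=\dim V-H(V(\mathbf W)|Y_k^n).$$
The conditional entropy is submodular in $V$, because $(V\cap V')(\mathbf W)$ is a function of $V(\mathbf W)$ and also of $V'(\mathbf W)$. This holds for any encoder.

**The gain from one more demand:** For $\varphi\ge0$, let
$$\Lambda_k(\varphi)=\max_{V\in\mathcal V_k}\big[F_k(V)-\varphi x(V)\big],\qquad\Lambda_k^-(\varphi)=\max_{V\in\mathcal V_{k-1}}\big[F_k(V)-\varphi x(V)\big],$$
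and let $\delta_k=\Lambda_k-\Lambda_k^-\ge0$. The channel is degraded, so $F_{k-1}\le F_k$. Therefore
$$0\le\Lambda_1^-\le\Lambda_1\le\Lambda_2^-\le\dots\le\Lambda_K\le C_K,$$
and
$$\sum_{k=1}^K\delta_k(\varphi)\le C_K\qquad\text{for every }\varphi\ge0.\tag{16}$$

**The filtration:** Let $\varphi_i=\theta^{-i}-1$ for $i\ge0$, and choose $q$ with $\varphi_q>N$. Fix $k$, and write $F=F_k$ and $J_i=F-\varphi_ix$. We construct a chain
$$\Omega=V_0\supset V_1\supset\dots\supset V_q=\{0\},$$
in which $V_i$ maximizes $J_i$ over $\mathcal V_{k-1}$.

The space $\Omega$ maximizes $J_0=F$. Given $V_{i-1}$, let $V$ be any maximizer of $J_i$. By (15) and the optimality of $V_{i-1}$ for $J_{i-1}$,
$$\begin{aligned}J_i(V\cap V_{i-1})-J_i(V)&\ge J_i(V_{i-1})-J_i(V+V_{i-1})\\&\ge(\varphi_i-\varphi_{i-1})\big(x(V+V_{i-1})-x(V_{i-1})\big)\ge0.\end{aligned}$$
So we can take $V_i=V\cap V_{i-1}$. Finally, $F(V)\le Nx(V)$ for every $V$, which forces $V_q=\{0\}$.

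Let $x_i=x(V_i)$. By (12), the point $x_i$ minimizes the convex function $\Gamma_k(u)+\varphi_iu$ over $u\ge0$. Hence
$$\ell_k(u)\ge\varphi_i\qquad\text{for }u<x_i.\tag{17}$$

**Comparing one user with the filtration:** Let $T\in\mathcal V_k$ be spanned by the forms stored in $U_k$ and the symbols of $W_{d_k}^{[k]}$. Define
$$a_i=F(V_i+T)-F(V_i),\qquad b_i=x(V_i+T)-x(V_i),\qquad c_i=a_i+b_i.$$
These numbers are non-negative, $a_0=b_0=0$, and $b_q=x(T)\le(M_k+R_k)/N$.

We first bound $c_i$ from below. The subspace $V_i$ depends only on $d^{k-1}=(d_1,\dots,d_{k-1})$, and $d_k$ is uniform and independent of $d^{k-1}$. Thus
$$\begin{aligned}H\big(W_{d_k}^{[k]}\,\big|\,U_k,V_i(\mathbf W),\mathbf d\big)&=\frac1N\sum_{j=1}^NH\big(W_j^{[k]}\,\big|\,U_k,V_i(\mathbf W),d^{k-1}\big)\\&\ge\frac1N\Big(NnR_k-H\big(U_k,V_i(\mathbf W)\,\big|\,d^{k-1}\big)\Big)\\&\ge n\big(R_k-x(V_i+T)\big).\end{aligned}$$
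By the chain rule, $na_i\ge I(W_{d_k}^{[k]};Y_k^n\,|\,U_k,V_i(\mathbf W),\mathbf d)$. With (11), this gives $a_i\ge R_k-x_i-b_i-\varepsilon_n$. Since $c_i\ge0$,
$$c_i\ge(R_k-x_i)^+-\varepsilon_n.\tag{18}$$

We next bound the increments of $c_i$ from above. For $i\ge1$, let $\tilde V=(V_i+T)\cap V_{i-1}\in\mathcal V_k$. Apply (15) to $V_i+T$ and $V_{i-1}$, whose sum is $V_{i-1}+T$. We obtain
$$a_i-a_{i-1}\le F(\tilde V)-F(V_i),\qquad b_i-b_{i-1}=x(\tilde V)-x(V_i).$$
Also, $J_i(\tilde V)\le\Lambda_k(\varphi_i)=J_i(V_i)+\delta_k(\varphi_i)$. Therefore
$$a_i-a_{i-1}\le\varphi_i(b_i-b_{i-1})+\delta_k(\varphi_i).$$
Add $b_i-b_{i-1}$ to both sides and multiply by $\theta^i=1/(1+\varphi_i)$:
$$\theta^i(c_i-c_{i-1})\le b_i-b_{i-1}+\theta^i\delta_k(\varphi_i).\tag{19}$$

**Summation:** Let $w_i=\theta^i-\theta^{i+1}$ for $1\le i<q$, and $w_q=\theta^q$. Let $e_k=\sum_{i=1}^q\theta^i\delta_k(\varphi_i)$. Summing (19) over $i\in[q]$ gives $\sum_iw_ic_i\le b_q+e_k$. Since $\sum_iw_i\le1$, (18) yields
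$$\sum_{i=1}^qw_i(R_k-x_i)^+\le\frac{M_k+R_k}N+\varepsilon_n+e_k.\tag{20}$$

For $u\ge0$, let $i(u)$ be the least $i\ge1$ with $x_i\le u$. It exists because $x_q=0$. The $x_i$ are non-increasing, so the left side of (20) equals $\int_0^{R_k}\theta^{i(u)}du$.

We have $\ell_k(u)\ge\varphi_{i(u)-1}$. This is (17) if $i(u)\ge2$, and it is trivial if $i(u)=1$, since $\varphi_0=0$. It follows that $\theta^{i(u)}\ge\theta/(1+\ell_k(u))$, and so
$$\int_0^{R_k}\frac{du}{1+\ell_k(u)}-\frac{M_k+R_k}{\theta N}-\frac{\varepsilon_n}\theta\le\frac{e_k}\theta.$$
Each $e_k$ is non-negative. By (16),
$$\sum_{k=1}^K\frac{e_k}\theta\le C_K\sum_{i\ge1}\theta^{i-1}=\frac{C_K}{1-\theta},$$
which proves the lemma. ∎
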